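# Loss of growth in fund models with volatility feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a fund model with constant exposures and constant covariance, estimating the growth-optimal portfolio from a moving window costs half a unit of growth per fund and per window. We keep the exposures constant and ask how much of this cost remains when the covariance responds to past returns. With one fund, a universal positive amount remains in every continuous market whose variance does not decay exponentially. With two or more funds there is no such bound: bounded and uniformly elliptic covariance rules can make the long-run loss arbitrarily small, for all exposures at once. For exponentially weighted estimation, in markets whose covariance neither grows nor decays exponentially, the sharp one-fund bound is about 46.2% of the constant-covariance loss. With three or more funds and singular instantaneous covariance, that loss can vanish identically.

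## Introduction

### Discussion and contributions

Kardaras, Koo and Ruf (2022, §2.2), henceforth KKR, study the growth lost when the exposures to a set $K$ of funds are estimated from a window of observations. They obtain the value $|K|/2$, which involves no other feature of the market. Their calculation is local and treats the covariance as frozen over the window. An actual window has positive length, and during it volatility reacts to the same returns that produce the estimation error. It is natural to ask whether some market-free lower bound, perhaps a smaller multiple of $|K|$, holds in that case.

We show that such a bound exists exactly when there is one fund. Throughout, exposures are constant and loss is measured per window, in the long run.

First, with one fund the moving-window estimator loses at least a universal constant (Theorem 2.1). Prices may be arbitrary continuous semimartingales, provided that their variance does not decay exponentially. The constant is not explicit.

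Second, for every $|K|\ge2$ the loss can be made arbitrarily small (Theorem 3.1). The covariance rate in the example is bounded and uniformly positive definite, although very badly conditioned. It is a function of past returns alone, and the same function works for every value of the exposures. Consequently, an investor who estimates a correct one-fund model can lose arbitrarily many times more than one who adds a superfluous fund.

Third, we consider exponential weights, assuming no exponential trend in the covariance (Section 4). The loss is then at most twice the value of KKR, and with deterministic covariance its expectation is at least that value. With feedback and one fund, the sharp lower bound is $0.2310\ldots$ in place of $1/2$. With three or more funds the loss can be exactly zero, in a market whose instantaneous covariance has rank one. We leave open the lower bound for two funds with exponential weights.

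### Related literature

Kan and Zhou (2007) obtain a loss proportional to the number of assets for independent, identically distributed returns. Capponi et al. (2025) bound the error of window estimators from below in the worst case over nonstationary environments. Our lower bounds hold in each market separately.

With one fund and deterministic variance $C$, the expected loss is $\frac12\int \mathrm dC(t)/(C(t)-C(t-1))$. This is a continuous form of the Shapiro–Diananda cyclic sums. Sadov (2016) proved that these sums are at least $\log2$ times their value at constant sequences, and Sheremet (2026) showed that this factor is sharp. These are the closest lower bounds known to us. They do not cover feedback, under which the formula for the expected loss fails.

Lai and Wei (1982) show that least squares with adaptive regressors can be inconsistent even when information diverges in all directions. Lattimore (2023) constructs adaptive designs whose self-normalised error grows like a log-determinant. Lemma A.3 is a construction of this kind, and we claim no novelty for its device of sampling orthogonally to the current error. Those works concern large errors of estimators with full memory. Here we obtain small losses for estimators that forget.

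The upper bound in Proposition 4.1 adapts the log-determinant argument of online regression (Cesa-Bianchi and Lugosi, 2006, Chapter 11). Lemma A.4 uses the smooth-fit method of Beneš, Shepp and Witsenhausen (1980).

### Structure of the paper

Section 1 sets up the market. Sections 2 and 3 treat moving windows with one and with several funds. Section 4 treats exponential weights, and Section 5 concludes. Auxiliary lemmas are in the appendix.

## 1 Market and loss of growth

Write $q=|K|$, and let $R$ be the vector of cumulative excess returns of the funds. A *market* is a model
$$
\mathrm dR=(\mathrm dC)\theta+\mathrm dM,\qquad R(0)=M(0)=0,
$$
where $M$ is a continuous local martingale with covariation $C$, and $\theta\in\mathbb R^q$. In a fund model, the growth-optimal portfolio of the whole market holds the exposures $\theta$ in the funds (KKR, Proposition 2.1). We take $\theta$ constant, so that all loss is due to sampling error. Until Section 4 we assume that $C(t)-C(s)$ is positive definite for $s<t$.

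Exposures $\vartheta$ have growth differential $\vartheta^*(\mathrm dC)\theta-\frac12\vartheta^*(\mathrm dC)\vartheta$, where $*$ denotes transposition. This falls short of the optimum by $\frac12(\vartheta-\theta)^*(\mathrm dC)(\vartheta-\theta)$. We take the length of the window as the unit of time. The moving-window estimator and its **loss of growth** are
$$
\widehat\theta(t):=\big(C(t)-C(t-1)\big)^{-1}\big(R(t)-R(t-1)\big),\qquad
L(T):=\frac12\int_1^T(\widehat\theta-\theta)^*(\mathrm dC)(\widehat\theta-\theta).
$$
If $\mathrm dC=c\,\mathrm dt$ with constant $c$, then $\mathsf E[L(T)]=q(T-1)/2$, in agreement with KKR.

We shall often use the martingale strong law. If $(\xi_j)$ is adapted and has bounded second moments, then $\sum_{j\le n}\xi_j$ differs from the sum of the one-step conditional expectations by $o(n)$, almost surely.

## 2 One fund

**Theorem 2.1.** *There is a constant $\ell>0$ such that, in every market with one fund,*
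$$
\liminf_{T\to\infty}\frac{L(T)}T\ge\ell
\quad\text{a.s. on the event}\quad
\Big\{\liminf_{n\to\infty}\frac1n\log\big(C(n)-C(n-1)\big)\ge0\Big\}.
$$

Some condition on the variance is needed. If $\mathrm dC=e^{-\gamma t}\mathrm dt$, the expected loss per window is $\gamma/(2e^\gamma-2)$, which tends to zero as $\gamma\to\infty$.

The idea of the proof is as follows. A large rise in variance is expensive, and large falls must be balanced by rises. When the variance is steady, a small loss requires the noise leaving the window to imitate the noise entering it. One Brownian path cannot imitate an independent one, however its clock is chosen.

*Proof.* By the Dambis–Dubins–Schwarz theorem, on an extension of the space we have $M=\beta(C)$. Here $\beta$ is a Brownian motion in a filtration $\mathcal H$ for which each $u_j:=C(j)$ is a stopping time. The market up to time $j$ is $\mathcal H(u_j)$-measurable. Set
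$$
m_j:=u_j-u_{j-1},\qquad x_j:=\log\frac{m_{j+1}}{m_j},\qquad \lambda_j:=2\big(L(j+1)-L(j)\big).
$$
The process $B_j(s):=(\beta(u_j+m_js)-\beta(u_j))/\sqrt{m_j}$ is a Brownian motion independent of $\mathcal H(u_j)$.

*Step 1: large changes of variance.* For a path $B$ and $x\in\mathbb R$, define
$$
J(B,x):=\int_0^{e^x}\frac{B(s)^2}{(1+s)^2}\,\mathrm ds,\qquad F(B,x):=e^{-x}\max_{s\le e^x}B(s)^2. \tag{2.1}
$$
Write $J_j$ and $F_j$ for their values at $(B_j,x_j)$.

For $j\ge2$ and $t\in[j,j+1]$, substitute $C(t)=u_j+m_js$. Then
$$
C(t)-C(t-1)\le m_j(1+s),\qquad M(t)-M(t-1)=\sqrt{m_j}\,\big(B_j(s)-f(s)\big),
$$
where $f(s):=(M(t-1)-M(j))/\sqrt{m_j}$ satisfies $f^2\le4F_{j-1}$. Since $(B_j-f)^2\ge B_j^2/2-f^2$, we obtain
$$
\lambda_j\ge\int_0^{e^{x_j}}\frac{(B_j(s)-f(s))^2}{(1+s)^2}\,\mathrm ds\ge\tfrac12J_j-4F_{j-1}.
$$

The variable
$$
\xi_j:=\big(\tfrac14x_j^+-\tfrac1{16}|x_j|-\tfrac12J_j+4F_j\big)^+
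$$
is $\mathcal H(u_{j+1})$-measurable. By Lemma A.1 it is dominated by a fixed square-integrable functional of $B_j$, whose mean we call $\alpha$. Hence $\sum_{j\le n}\xi_j\le\alpha n+o(n)$.

Now $\frac14x^+-\frac1{16}|x|=\frac1{16}|x|+\frac18x$, and the sum of the $x_j$ telescopes. On the event in the theorem, therefore,
$$
\sum_{j\le n}\lambda_j\ge\frac1{16}\sum_{j\le n}|x_j|-\alpha n-o(n). \tag{2.2}
$$

*Step 2: moderate changes of variance.* Put $X:=64(\alpha+1)$, and call $j$ *steady* if $|x_{j-1}|\le X$ and $|x_j|\le X$. Let
$$
B(s):=\big(\beta(u_j+m_{j-1}s)-\beta(u_j)\big)/\sqrt{m_{j-1}}.
$$
Let $B'$ agree with $B_{j-1}$ up to the stopping time $e^{x_{j-1}}$, and continue it with an auxiliary Brownian motion independent of everything else. Conditionally on $\mathcal H(u_{j-1})$, the processes $B$ and $B'$ are independent Brownian motions.

Suppose that $j$ is steady, and substitute $C(t)=u_j+m_{j-1}s$ for $t\in[j,j+1]$. The range of $s$ contains $[0,e^{-2X}]$, and $C(t)-C(t-1)\le2e^{2X}m_{j-1}$. Moreover,
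$$
M(t)-M(t-1)=\sqrt{m_{j-1}}\,\big(B(s)+B'(e^{x_{j-1}})-B'(l(s))\big)
$$
for a nondecreasing function $l$ with values in $[0,e^X]$. Thus $\lambda_j\ge\frac14e^{-4X}D$, where $D$ is the variable in Lemma A.2 with $r=e^{-2X}$ and $r'=e^X$.

Since $D>0$ almost surely, there is a universal $\eta\in(0,1)$ such that
$$
\mathsf P\big[j\text{ is steady and }\lambda_j\le\eta\ \big|\ \mathcal H(u_{j-1})\big]\le\tfrac14.
$$
Apply the strong law to even and odd $j$ separately. It shows that at most $n/4+o(n)$ indices $j\le n$ are steady with $\lambda_j\le\eta$.

*Step 3: conclusion.* If more than $n/4$ indices $j\le n$ have $|x_j|>X$, then (2.2) gives $\sum_{j\le n}\lambda_j\ge n-o(n)$. Otherwise at least $n/2-1$ indices are steady, and Step 2 gives $\sum_{j\le n}\lambda_j\ge\eta n/4-o(n)$. The theorem follows with $\ell=\eta/8$. ∎

## 3 Several funds

### 3.1 Statement and consequences

A **covariance rule** assigns to each interval of a fixed, equally spaced time grid a symmetric matrix $c$. This matrix is a measurable function of the returns before the interval, and satisfies $\Lambda^{-1}\mathsf{id}\le c\le\Lambda\,\mathsf{id}$ for a constant $\Lambda$. For each $\theta$ and a Brownian motion $W$, the equation
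$$
\mathrm dR=c\,\theta\,\mathrm dt+c^{1/2}\mathrm dW
$$
is solved one interval at a time, and defines a market with law $\mathsf P_\theta$. The rule itself does not involve $\theta$.

**Theorem 3.1.** *For every $q\ge2$ and $\varepsilon>0$ there is a covariance rule such that, for every $\theta\in\mathbb R^q$,*
$$
\limsup_{T\to\infty}\frac{L(T)}T\le\varepsilon,\qquad\mathsf P_\theta\text{-a.s.}
$$

**Example 3.2.** Take $q=2$ and $\theta=(\theta^1,0)^*$, so that the first fund alone gives a correct fund model. An investor who knows this, and estimates only $\theta^1$ from the first fund, loses at least $\ell$ per window by Theorem 2.1. An investor who estimates both exposures loses at most $\varepsilon$. For Bayesian filtering with a common information flow, KKR (§3.3) prove that a larger investment universe has a larger loss. This ordering fails for moving windows, even up to a constant factor.

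**Remark 3.3.** Under any rule, $|\widehat\theta(t)-\theta|\ge\Lambda^{-1}|M(t)-M(t-1)|$. The expected loss per window is therefore at least $q/(2\Lambda^4)$, and $\Lambda$ must diverge as $\varepsilon\to0$.

### 3.2 The construction

With two or more funds, the market can concentrate its variance on directions orthogonal to the error of the full-memory estimator. That estimator then loses nothing. Its error keeps turning slightly, so information still accumulates in every direction. If this happens fast enough, each new stretch of data overwhelms all earlier ones, and forgetting them costs almost nothing. Such a phase can last arbitrarily many windows and be ended at bounded cost.

*Proof of Theorem 3.1.* Below, $\gamma_q$ denotes constants depending only on $q$. In Steps 1–3 we construct a process $c$, adapted to $W$, on a finite interval. There we write $C=\int_0^\cdot c\,\mathrm dt$ and $M=\int_0^\cdot c^{1/2}\mathrm dW$.

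*Step 1: one cycle.* Fix a positive multiple $n$ of $4$, and $H>1$. Let $t_j:=1+j/4$ and $N:=t_n+2$. Set $c=\mathsf{id}$ on $[0,1]$. For $t\ge1$ write
$$
e:=C^{-1}M,\qquad P:=\mathsf{id}-ee^*/|e|^2.
$$
At the start of the $j$th slot $(t_{j-1},t_j]$, compute
$$
y_j:=1+\|C(t_{j-1})\|+\max_{s\le t_{j-1}}|M(s)|.
$$
Use $c=HP$ until $\lambda_{\min}(C)$ reaches $2^jy_j^2$, and $c=0$ for the rest of the slot. The slot *fails* if that level is not reached by $t_j$.

Stop at the end of slot $j_0$, where $j_0$ is the first failing slot or $n$, whichever comes first. Write $\tau:=t_{j_0}$. On $(\tau,N]$ use $c=\mathsf{id}$, except that $c=0$ on $(\tau+\frac12,\tau+1]$.

After deleting the pauses and rescaling time by $H$, the pair $(C,M)$ on $[1,\tau]$ is a stopped copy of the process in Lemma A.3. The construction is therefore well defined, and
$$
Z:=1+\max_{[1,\tau]}|e|+\max_{[0,1]}|W|
$$
satisfies $\mathsf E[Z^2]\le\gamma_q$. In the rescaled clock, the time needed to reach the $n$ successive levels is finite and has a law independent of $H$. Choose $H$ so large that $\mathsf P[j_0<n]\le1/n$.

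*Step 2: the loss in one cycle.* For $s<t$ with $\|C(s)C(t)^{-1}\|<1$, we have the identity
$$
\big(C(t)-C(s)\big)^{-1}\big(M(t)-M(s)\big)=e(t)+C(t)^{-1}r, \tag{3.1}
$$
where
$$
r:=\big(\mathsf{id}-C(s)C(t)^{-1}\big)^{-1}\big(C(s)e(t)-M(s)\big).
$$

Let $t$ lie in slot $j$, with $2\le j\le j_0$, and let $s\le t_{j-2}$. Slot $j-1$ did not fail, so
$$
C(t_{j-1})\ge2^{j-1}y_{j-1}^2\,\mathsf{id},\qquad\|C(s)C(t)^{-1}\|\le\tfrac12,\qquad|r|\le2y_{j-1}Z. \tag{3.2}
$$
This applies in particular to $s=t-1$. Since $(\mathrm dC)e=0$ and $C^{-1}(\mathrm dC)C^{-1}=-\mathrm d(C^{-1})$, the loss in slot $j$ is at most
$$
\tfrac12\max|r|^2\ \mathsf{tr}\big(C(t_{j-1})^{-1}\big)\le2^{2-j}qZ^2.
$$
The same bound holds for $j=1$, since then $C(t-1)\le\frac14\mathsf{id}$, $C(t)\ge\mathsf{id}$ and $|r|\le2Z$. Hence $L(\tau)\le4qZ^2$.

Next let $t\in(\tau,\tau+\frac12]$, and put $s:=t-1$ and $A:=C(\tau)-C(s)$. We claim that
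$$
A\ge\tfrac14\mathsf{id},\qquad\big|A^{-1}(M(\tau)-M(s))\big|\le5Z.
$$
For $j_0\ge2$ this follows from (3.1) and (3.2), because $s\le t_{j_0-2}$. For $j_0=1$ it follows from (3.1) and $C(s)\le\frac34\mathsf{id}$. The window error at $t$ equals
$$
\big(A+(t-\tau)\mathsf{id}\big)^{-1}\big(M(\tau)-M(s)+W(t)-W(\tau)\big).
$$
Its norm is at most $5Z+4|W(t)-W(\tau)|$, so the expected loss on this interval is at most $\gamma_q$.

Nothing is lost on $(\tau+\frac12,\tau+1]$. Afterwards the window contains only noise generated after $\tau$, with covariance at least $\frac12\mathsf{id}$. Conditionally on the past at $\tau$, the expected loss rate is then at most $q$. This last stretch has expected length at most $2$.

Altogether $\mathsf E[L(N)]\le\gamma_q$, uniformly in $n$. The same estimates give $C(t)-C(t-1)\ge\frac14\mathsf{id}$ for all $t\in[1,N]$.

*Step 3: full rank and a time grid.* Take a grid of mesh $1/m$. On each grid interval in $[1,N-1]$, replace $c$ by its average over the preceding interval, plus $\mathsf{id}/m$. Call the result $c_m$, with associated processes $C_m$ and $M_m$.

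The $c_m$ are uniformly bounded and converge to $c$ almost everywhere. Also $C_m-C=O(1/m)$ uniformly in $(t,\omega)$, so that $C_m(t)-C_m(t-1)\ge\frac18\mathsf{id}$ for large $m$. Finally, $\max_{[0,N]}|M_m-M|\to0$ in $L^2$. The expected losses therefore converge.

Fix a large $m$. We now have a recipe that turns a driving path into a piecewise constant covariance on $[0,N]$. This covariance has eigenvalues in some interval $[\Lambda^{-1},\Lambda]$, and equals $\mathsf{id}$ on $[0,1]\cup[N-1,N]$. Its loss $\mathcal L$, as a functional of the driving path, has mean at most $\gamma_q$ and finite variance under Wiener measure.

*Step 4: a rule for all exposures.* At time $iN$, compute $\bar\theta_i:=C(iN)^{-1}R(iN)$, with $\bar\theta_0:=0$. On $[iN,(i+1)N]$, apply the recipe to the driving path
$$
W^i:=\int_{iN}^{iN+\cdot}c^{-1/2}\big(\mathrm dR-c\,\bar\theta_i\,\mathrm dt\big).
$$
This defines a covariance rule, recursively along the grid.

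Fix $\theta$. Since $C(t)\ge(t/\Lambda)\mathsf{id}$ and $M(t)=o(t)$, we have $\bar\theta_i\to\theta$ almost surely. On $[iN+1,(i+1)N]$, the difference $\widehat\theta-\bar\theta_i$ is the window error generated by $W^i$. The loss on this interval is therefore at most
$$
2\mathcal L(W^i)+\Lambda N|\bar\theta_i-\theta|^2.
$$

By Girsanov's theorem, the conditional law of $W^i$ given the past has a density with respect to Wiener measure. The second moment of this density is at most $\exp(\Lambda N|\bar\theta_i-\theta|^2)$, which tends to $1$. By the Cauchy–Schwarz inequality, the conditional mean of $\mathcal L(W^i)$ converges to its mean under Wiener measure.

The losses on these intervals have bounded second moments, because $|\widehat\theta(t)-\theta|\le\Lambda|M(t)-M(t-1)|$. On the remaining intervals $[iN,iN+1]$, $i\ge1$, every window has $c=\mathsf{id}$. The losses there are independent and identically distributed, with mean $q/2$. The strong law now gives
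$$
\limsup_{T\to\infty}L(T)/T\le(2\gamma_q+q/2)/N.
$$
It remains to take $n$ large. ∎

## 4 Exponential weights

The construction above uses the abrupt departure of data from the window. We now let data fade gradually. Define
$$
S(t):=\int_0^te^{-2(t-u)}\mathrm dC(u),\qquad Y(t):=\int_0^te^{-2(t-u)}\mathrm dM(u).
$$
The estimator $S(t)^{-1}\int_0^te^{-2(t-u)}\mathrm dR(u)$ has error $e:=S^{-1}Y$ and loss $\widetilde L(T):=\frac12\int_1^Te^*(\mathrm dC)e$. The rate $2$ is chosen so that constant covariance again gives a long-run loss of $q/2$ per unit of time.

In this section, $C(1)$ is positive definite but later increments of $C$ may be singular. We call a market **trendless** if, almost surely, all eigenvalues of $S(T)$ are $e^{o(T)}$.

### 4.1 General bounds

**Proposition 4.1.** *In a trendless market, $\limsup\widetilde L(T)/T\le q$ almost surely. If moreover $C$ is deterministic, then $\liminf\mathsf E[\widetilde L(T)]/T\ge q/2$.*

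*Proof.* With $Q:=Y^*S^{-1}Y$, Itô's formula gives
$$
\mathrm dQ+2\,\mathrm d\widetilde L=2e^*\mathrm dM+\mathsf{tr}(S^{-1}\mathrm dC)-2Q\,\mathrm dt,
\qquad
\mathsf{tr}(S^{-1}\mathrm dC)=\mathrm d\log\det S+2q\,\mathrm dt.
$$
The local martingale term has quadratic variation $8\widetilde L$, so it is $o(\widetilde L)+O(1)$. This proves the first claim, and also shows that $Q(T)=O(T)$.

For deterministic $C$, we have $\mathsf E[YY^*]=S_2:=\int_0^te^{-4(t-u)}\mathrm dC(u)\le S$. Expanding the nonnegative definite matrix $(S^{-1}-\frac12S_2^{-1})S_2(S^{-1}-\frac12S_2^{-1})$ gives
$$
\mathsf E[ee^*]\ge S^{-1}-\tfrac14S_2^{-1}.
$$
Since $\mathsf{tr}(S_2^{-1}\mathrm dC)=\mathrm d\log\det S_2+4q\,\mathrm dt$, it follows that
$$
2\,\mathsf E[\widetilde L(T)]\ge qT+\tfrac34\log\det S(T)-O(1).\qquad∎
$$

### 4.2 The sharp bound for one fund

Define
$$
G(y):=y\int_0^1e^{y(1-x^2)/2}\,\mathrm dx=y+\frac{y^2}3+\frac{y^3}{3\cdot5}+\frac{y^4}{3\cdot5\cdot7}+\cdots,
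$$
and let $y_*=0.7689\ldots$ be the positive solution of $G(y)=1$.

**Theorem 4.2.** *In every trendless market with one fund,*
$$
\liminf_{T\to\infty}\frac{\widetilde L(T)}T\ge1-y_*=0.2310\ldots\qquad\text{a.s.}
$$
*The constant cannot be increased.*

Nearly optimal markets are very active while the standardised error is below $\sqrt{y_*}$ in absolute value, and almost silent otherwise.

*Proof.* Put $z:=Y/\sqrt S$, $\mathrm ds:=\mathrm dC/S$ and $\mathrm dB:=\mathrm dM/\sqrt S$. Then
$$
\mathrm dz=\mathrm dB-\tfrac12z\,\mathrm ds-z\,\mathrm dt,\qquad\mathrm d[B]=\mathrm ds. \tag{4.1}
$$
Also $2\,\mathrm d\widetilde L=z^2\mathrm ds$ and $s(T)=2T+o(T)$.

Integrate the inequality of Lemma A.4 with $y=y_*$. The martingale term is $o(T)$ because $V'$ is bounded. The boundary term is $o(T)$ because $z^2=Q=O(T)$. Hence
$$
\liminf\widetilde L(T)/T\ge\mu-\nu=1-y_*.
$$

For sharpness, use unit variance on $[0,1]$. Afterwards set $\mathrm dC=S\,k(z)\,\mathrm dt$, with $k=k_{a,H}$ as in Lemma A.5. Then $z$ is the diffusion of that lemma with the minus sign, and $\mathrm d\log S=(k(z)-2)\mathrm dt$.

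By that lemma and continuity, for large $H$ we can choose $a=a_H$ so that $k$ has stationary mean $2$, with $a_H^2\to y_*$. The ergodic theorem shows that this market is trendless. It also shows that $\widetilde L(T)/T$ converges to half the stationary mean of $k(z)z^2$. This limit tends to $1-y_*$ as $H\to\infty$. ∎

### 4.3 No loss with three or more funds

**Theorem 4.3.** *For every $q\ge3$ and $\theta\in\mathbb R^q$ there is a trendless market with $\widetilde L\equiv0$. Its instantaneous covariance has rank one after time $1$.*

We again sample orthogonally to the error, pairing the last coordinate with one of the others at a time. Each coordinate must receive information at rate $2$ to offset the discounting. We shall see that the last coordinate can be sustained while its partner receives information at a rate below $4$. Two partners are enough to absorb this.

*Proof. Step 1: dynamics without loss.* Use $c=\mathsf{id}$ on $[0,1]$. Afterwards write $S=UU^*$, with $U$ lower triangular and of positive diagonal, and put $z:=U^{-1}Y$. Drive the market by a scalar Brownian motion $W$ in an auxiliary clock $\sigma$, through
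$$
\mathrm dM=Ux\,\mathrm dW,\qquad\mathrm dC=Uxx^*U^*\mathrm d\sigma.
$$
Let $\Xi$ be the lower triangular matrix with $\Xi+\Xi^*=xx^*$. Then
$$
\mathrm dU=U\Xi\,\mathrm d\sigma-U\mathrm dt,\qquad
\mathrm dz=x\,\mathrm dW-\Xi z\,\mathrm d\sigma-z\,\mathrm dt,\qquad
2\,\mathrm d\widetilde L=(x^*z)^2\mathrm d\sigma.
$$
With $\mathrm ds_j:=x_j^2\,\mathrm d\sigma$, we have $\mathrm d\log U_{jj}=\frac12\mathrm ds_j-\mathrm dt$.

Choose a partner $i<q$ and a Lipschitz function $k$, bounded away from $0$ and $\infty$. Set $x_i:=z_q$ and $x_q:=-z_i$, with all other entries of $x$ equal to zero. Define calendar time by $\mathrm dt:=z_i^2\,\mathrm d\sigma/k(z_q)$. Then $x^*z=0$, so there is no loss. Furthermore,
$$
\mathrm dz_i=z_q\,\mathrm dW-\tfrac12z_i\,\mathrm ds_i-z_i\,\mathrm dt,\qquad
\mathrm dz_q=-z_i\,\mathrm dW+\tfrac12z_q\,\mathrm ds_q-z_q\,\mathrm dt,
$$
and
$$
\mathrm ds_q=k(z_q)\,\mathrm dt,\qquad z_i^2\,\mathrm ds_i=k(z_q)z_q^2\,\mathrm dt. \tag{4.2}
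$$
Thus $z_i$ has the form (4.1). In calendar time, $z_q$ is the diffusion of Lemma A.5 with the plus sign. For $\rho:=z_i^2+z_q^2$ we find
$$
\mathrm d\rho=\mathrm ds_i+\mathrm ds_q-2\rho\,\mathrm dt=\rho\,(\mathrm d\sigma-2\,\mathrm dt). \tag{4.3}
$$

In the clock $\sigma$ the coefficients are locally Lipschitz, and (4.3) excludes explosion. We shall start and switch only at deterministic calendar times, at which $z_q\ne0$ almost surely. So $\rho$ stays positive. It follows that $z_i$ cannot vanish on an interval, and $t$ is strictly increasing in $\sigma$.

If $t$ stayed bounded as $\sigma\to\infty$, then $z_q$ would stay bounded while $\rho\to\infty$. This contradicts the definition of $\mathrm dt$. The time change therefore produces a continuous market.

*Step 2: two choices of $k$.* The first six terms of the series for $G$ show that
$$
G(1.282)>2,\qquad -G(-1.71)>1.
$$
Also $-G(-1)<1$. By Lemma A.5, for large $H$ there is $a^2\in(1,1.71)$ such that $k_0:=k_{a,H}$ has stationary mean $2$, while $k_0(z)z^2$ has stationary mean below $1.43$.

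For $A>1$, define $k_1$ by
$$
1-2/k_1(z)=A^{-2}\big(1-2/k_0(z/A)\big).
$$
This replaces the function $p(z)$ of Lemma A.5 by $p(z/A)$. The stationary mean of $k$ equals $2$ exactly when $\int p\,(1-2/k)=0$, so $k_1$ also has mean $2$. Choose $A$ so large that the stationary mean of $z^2$ under $k_1$ exceeds $2q$. Both $k_0$ and $k_1$ are constant and less than $2$ outside a compact set.

Divide $[1,\infty)$ into consecutive blocks, the $n$th of length $n$. At the start of each block, choose the partner $i<q$ with the smallest $U_{ii}$. Use $k_0$ if $\Sigma:=\sum_{j<q}\log U_{jj}$ is positive at that moment, and $k_1$ otherwise.

*Step 3: estimates on a block.* Under both choices, $z_q$ has bounded volatility, and has linear inward drift outside a compact set. All its moments are therefore bounded in time.

For $f$ equal to $k$, $kz^2$ or $z^2$, the centred Poisson equation has a solution whose derivative grows at most linearly (Lemma A.5). By Itô's formula, the centred integral of $f(z_q)$ over block $n$, or over its second half, has fourth moment $O(n^2)$. By Borel–Cantelli these integrals are $o(n)$ almost surely. In particular, $s_q$ increases by $2n+o(n)$ on block $n$.

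Let $a_n$ be the increase of $s_i$ on block $n$. Apply Lemma A.4 to $z_i$, with $y=1.282$. Its martingale term $N_n$ has $[N_n]=O(a_n)$. The exponential martingale inequality gives
$$
\mathsf P\big[|N_n|>n^{-1/4}[N_n]+n^{1/2}\big]\le2e^{-2n^{1/4}}.
$$
By (4.2) and Borel–Cantelli, almost surely,
$$
(\mu-o(1))\,a_n\le(b_n+2\nu+o(1))\,n+O\big(\log(2+\tau_n)\big). \tag{4.4}
$$
Here $b_n$ is the stationary mean of $kz^2$ for the function used in block $n$, and $\tau_n$ is $\sum_js_j$ at the end of that block. We have used $|z|^2\le|z(1)|^2+\sum_js_j$, which follows from (4.3).

Summing (4.4) gives $\tau_n=O(n^2)$, and then $a_n=O(n)$. Furthermore,
$$
4\mu-2\nu=2(2-y)+2\,\frac{G(y)-2}{G'(y)}>1.436.
$$
Since $b_n<1.43$ under $k_0$, we conclude that
$$
a_n<4n\le2(q-1)n\quad\text{on all late blocks using }k_0. \tag{4.5}
$$

Let $\rho_0=O(n^2)$ be the value of $\rho$ at the start of block $n$. By (4.3), the integral of $2\rho$ over the first half of the block is at least $\rho_0(1-e^{-n})$. On the second half we use $\rho\ge z_q^2$. Integrating (4.3) gives
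$$
a_n+2n+o(n)\ge2\int_{\text{second half}}z_q^2\,\mathrm dt-\rho_0e^{-n}.
$$
By the choice of $A$,
$$
a_n>2(q-1)n\quad\text{on all late blocks using }k_1. \tag{4.6}
$$

*Step 4: the market is trendless.* On block $n$, the quantity $\Sigma$ changes by $a_n/2-(q-1)n=O(n)$. By (4.5) and (4.6), this change is eventually negative when $\Sigma>0$, and positive otherwise. Hence $\Sigma=O(n)$.

The numbers $\log U_{jj}$, $j<q$, decay at a common rate, and only the smallest receives the increment $a_n/2$. Their spread is therefore $O(n)$ as well. Block $n$ occurs at time $T\sim n^2/2$. Together with the estimate for $s_q$, this gives $U_{jj}(T)=e^{o(T)}$ for every $j\le q$.

Of the ratios $U_{ji}/U_{ii}$, only those with $j=q$ change, and
$$
\big|\mathrm d(U_{qi}/U_{ii})\big|=\frac{U_{qq}}{U_{ii}}\,|x_ix_q|\,\mathrm d\sigma\le\frac{U_{qq}}{2U_{ii}}\,(\mathrm ds_i+\mathrm ds_q).
$$
Since $\sum_js_j(T)=O(T)$, it follows that $\|U(T)\|=e^{o(T)}$. As $\det U(T)=e^{o(T)}$ too, all eigenvalues of $S(T)$ are $e^{o(T)}$. ∎

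## 5 Conclusion

For constant exposures and variance that does not decay exponentially, moving-window estimation has a positive market-free cost exactly when there is one fund. With several funds, any positive lower bound needs a further restriction, for instance on the conditioning of the covariance. In trendless markets, exponential weights give the sharp one-fund bound $0.2310\ldots$, and allow zero loss from three funds on if singular covariance is admitted. We have not determined the best value of $\ell$, nor whether two funds suffice for zero loss with exponential weights.

## A Technical results

### A.1 Auxiliary lemmas for Section 2

**Lemma A.1.** *For a Brownian motion $B$, and with the notation of (2.1), the variable*
$$
\sup_{x\in\mathbb R}\big(\tfrac14x^+-\tfrac1{16}|x|-\tfrac12J(B,x)+4F(B,x)\big)^+
$$
*is square-integrable.*

*Proof.* Let $N:=\int_0^\cdot B(s)(1+s)^{-1}\mathrm dB(s)$ and $E:=\sup(-2N-[N])$. The maximal inequality for $\exp(-N-[N]/2)$ gives $\mathsf P[E>y]\le e^{-y/2}$. With $r=e^x$, Itô's formula for $B^2/(1+s)$ yields
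$$
2J=\log(1+r)-\frac{B(r)^2}{1+r}+2N(r)+[N](r)\ge x^+-F-E.
$$
The variable in the lemma is thus at most $E/4+\sup_x(5F(B,x)-|x|/16)^+$.

For $x\in[j-1,j]$ we have $F(B,x)\le eF(B,j)$. The variables $F(B,j)$, $j\in\mathbb Z$, have a common law with exponential tails. A union bound over $j$ completes the proof. ∎

**Lemma A.2.** *Let $B$ and $B'$ be independent Brownian motions, and let $r,r'>0$. Then, almost surely,*
$$
D:=\inf_{b,\,l}\int_0^r\big(B(s)-b-B'(l(s))\big)^2\mathrm ds>0,
$$
*where $b$ ranges over $\mathbb R$ and $l$ over nondecreasing maps from $[0,r]$ to $[0,r']$.*

*Proof.* Restricting to rational $b$ and to step functions with rational data shows that $D$ is measurable. Fix $n$, and put $s_i:=ir/n$ for $0\le i<n$.

Suppose that $D=0$. Choose $h<r/n$ so that $B$ oscillates by at most $1/(4n)$ on each interval $[s_i,s_i+h]$. Then choose $(b,l)$ with integral below $h/(4n)^2$. Each of these intervals contains a point where the integrand is at most $(4n)^{-2}$. After rounding $b$ to a multiple of $1/n$, we obtain $0\le l_0\le\dots\le l_{n-1}\le r'$ such that
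$$
|B'(l_i)+b-B(s_i)|\le1/n\quad\text{for all }i. \tag{A.1}
$$
Unless $\max_{[0,r']}|B'|>n-1$, we have $|b|\le n$. This leaves at most $2n^2+1$ values of $b$.

Fix one such $b$, and condition on $B$. Let $\varrho_i$ be the first time at or after $\varrho_{i-1}$ at which $|B'+b-B(s_i)|\le1/n$, with $\varrho_{-1}:=0$. These are stopping times, and (A.1) implies $\varrho_i\le l_i$. In that case, with $\Delta_i:=B(s_i)-B(s_{i-1})$,
$$
\sum_{i=1}^{n-1}\operatorname{sgn}(\Delta_i)\big(B'(\varrho_i)-B'(\varrho_{i-1})\big)\ge v_n:=\sum_{i=1}^{n-1}|\Delta_i|-2.
$$
The left side is a stochastic integral over $[0,r']$ whose integrand is bounded by $1$. The conditional probability that (A.1) can be satisfied is thus at most $\exp(-(v_n^+)^2/(2r'))$.

Since $v_n/\sqrt n\to\sqrt{2r/\pi}$ in probability, a union bound over $b$ and the limit $n\to\infty$ give $\mathsf P[D=0]=0$. ∎

### A.2 An auxiliary lemma for Section 3

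**Lemma A.3.** *Let $q\ge2$ and $C(0)=\mathsf{id}$, and let $M(0)$ be standard normal and independent of $W$. The system*
$$
\mathrm dC=P\,\mathrm dt,\qquad\mathrm dM=P\,\mathrm dW,\qquad e=C^{-1}M,\qquad P=\mathsf{id}-ee^*/|e|^2
$$
*has a unique global strong solution. It satisfies $\mathsf E[\sup|e|^2]\le8q$, and $\lambda_{\min}(C(t))\to\infty$ almost surely.*

*Proof.* The coefficients are bounded, and locally Lipschitz while $M\ne0$. Since $Pe=0$, Itô's formula gives
$$
\mathrm de=C^{-1}P\,\mathrm dW,\qquad\mathrm d[e]=-\mathrm d(C^{-1}),\qquad\mathrm d(e^*Ce)=\mathrm d\log\det C.
$$
Hence $|M|^2\ge e^*Ce\ge|M(0)|^2>0$, and the solution is global. The martingale $e$ has second moments at most $2q$. It therefore has a limit $e_\infty$, and Doob's inequality gives the stated bound.

Since $\mathsf{tr}\,C\to\infty$ and $C\ge\mathsf{id}$, we have $\det C\to\infty$, and so $e^*Ce\to\infty$. The conditional covariance of $e_\infty$ at time $t$ is at most $C(t)^{-1}$, whence
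$$
\mathsf E\big[(e_\infty-e(t))^*C(t)(e_\infty-e(t))\big]\le q.
$$
Consequently $e_\infty^*C(t)e_\infty\to\infty$ in probability, and almost surely by monotonicity. In particular $e_\infty\ne0$.

If $v$ is not parallel to $e_\infty$, then $v^*P(t)v$ has a positive limit. Thus $v^*C(t)v$ increases to infinity for every unit vector $v$. By compactness of the sphere, the divergence is uniform. ∎

### A.3 Auxiliary lemmas for Section 4

**Lemma A.4.** *For $y>0$, put $\mu:=1-1/G'(y)$ and $\nu:=y-G(y)/G'(y)$. Both are positive. There is a $C^2$ function $V\ge0$, with $V'$ bounded and $V(z)=O(\log(2+z^2))$, such that every process of the form (4.1) satisfies*
$$
z^2\mathrm ds\ge\mu\,\mathrm ds-2\nu\,\mathrm dt-\mathrm dV(z)+V'(z)\,\mathrm dB.
$$

*Proof.* On $[0,\infty)$ the function $G$ is strictly convex, with $G(0)=0$ and $G'(0)=1$, so $\mu>0$. The function $h(w):=w-(1-\mu)G(w)$ increases on $[0,y]$ from $0$ to $\nu$, and $h'(y)=0$. Redefine $h:=\nu$ on $(y,\infty)$.

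Define $V$ by $V(0)=0$ and $zV'(z)=2h(z^2)$. It has the stated regularity and growth, and $zV'\le2\nu$. With $w=z^2$,
$$
\tfrac12(V''-zV')=2h'(w)-h(w)/w-h(w).
$$
Since $2G'(w)=1+G(w)+G(w)/w$, this equals $\mu-w$ for $w\le y$. For $w>y$ it equals $-\nu/w-\nu$, which is increasing in $w$ and hence exceeds $\mu-w$. Itô's formula now gives the claim. ∎

**Lemma A.5.** *Let $k>0$ be even and Lipschitz, and equal to a constant less than $2$ outside a compact set. The diffusion*
$$
\mathrm dz=\sqrt{k(z)}\,\mathrm dW+\big(\pm\tfrac12k(z)-1\big)z\,\mathrm dt
$$
*is ergodic, with stationary density proportional to $p/k$, where*
$$
p(z):=\exp\int_0^zx\big(\pm1-2/k(x)\big)\mathrm dx.
$$
*For continuous $f=O(1+z^2)$, the centred Poisson equation has a solution with derivative $O(1+|z|)$.*

*Let $k_{a,H}$ equal $H$ for $|z|\le a$, equal $1/H$ for $|z|\ge a+H^{-2}$, and be linear in between. Put $g:=|G(\mp a^2)|$. As $H\to\infty$, the stationary means satisfy*
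$$
\mathsf E[k]\to2g,\qquad\mathsf E[kz^2]\to\pm2(a^2-g),
$$
*locally uniformly in $a>0$.*

*Proof.* The scale density is $1/p$ and the speed density is proportional to $p/k$. Since $p$ has Gaussian tails, the diffusion is ergodic. If $\bar f$ is the stationary mean of $f$, the derivative of the Poisson solution is
$$
\frac2{p(z)}\int_{-\infty}^z(f-\bar f)\,\frac pk .
$$
The Gaussian tails give the stated growth.

For $k=k_{a,H}$, the function $p$ converges to $e^{\pm z^2/2}\mathbf 1_{\{|z|\le a\}}$, under a common Gaussian bound. The region $|z|\le a+H^{-2}$ contributes $O(1/H)$ to $\int p/k$. The rest is asymptotic to
$$
2e^{\pm a^2/2}\int_a^\infty He^{-H(z^2-a^2)}\mathrm dz\longrightarrow\frac{e^{\pm a^2/2}}a.
$$
Hence
$$
\mathsf E[k]=\frac{\int p}{\int p/k}\longrightarrow2a\,e^{\mp a^2/2}\int_0^ae^{\pm z^2/2}\mathrm dz=2g.
$$
Integrating $z^2e^{\pm z^2/2}$ by parts gives the second limit. ∎

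## References

Beneš, V. E., Shepp, L. A., and Witsenhausen, H. S. (1980). Some solvable stochastic control problems. *Stochastics*, 4:39–83.

Capponi, A., Huang, C., Sidaoui, J. A., Wang, K., and Zou, J. (2025). The nonstationarity-complexity tradeoff in return prediction. arXiv:2512.23596.

Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.

Kan, R. and Zhou, G. (2007). Optimal portfolio choice with parameter uncertainty. *Journal of Financial and Quantitative Analysis*, 42:621–656.

Kardaras, C., Koo, H. K., and Ruf, J. (2022). Estimation of growth in fund models. arXiv:2208.02573.

Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 10:154–166.

Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. In *Proceedings of the 36th Conference on Learning Theory*.

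Sadov, S. (2016). Lower bound for cyclic sums of Diananda type. *Archiv der Mathematik*. arXiv:1509.01578.

Sheremet, D. (2026). The sharp Sadov constant and local spectral stability for Shapiro–Diananda cyclic sums. arXiv:2606.05504.
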